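\documentclass[11pt,a4paper,onecolumn]{article}

\usepackage[left=1.6cm,right=1.6cm,top=1.6cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sg}{\mathcal{S}_{g}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bchi}{\boldsymbol{\chi}}
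\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bdel}{\boldsymbol{\delta}}

\title{\huge Limits of Approximate Safe Output-Regulation Flows:
A Dimension Threshold for Tree Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadratic program of a control barrier function (CBF) filter can be
replaced by multiplier dynamics with a small time constant $\tau$. For the
resulting A-ICBF-OR flow, Ren, Liu, Wang, Su and Shi proved a local
$O(\tau)$ bound on the constraint violation. This paper studies how far
such a bound can be made global and independent of the problem size. We
consider scalar agents linked by distance constraints along a tree, whose
targets move by at most one unit and whose multipliers start at zero. For
the barrier function $\alpha(s)=s$ and links initially at full length, we
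show that the worst violation of each link equals an effective conductance
up to a factor of $38$. Over subtrees of $\Z^d$, this gives the exact orders
$\sqrt\tau$ for $d=1$, $1/\log(1/\tau)$ for $d=2$, and $1$ for $d\geq3$.
For $d\geq2$, these orders cannot be improved by any homogeneous Lipschitz
multiplier dynamics of gain $1/\tau$ that is the same on all constraints and
ignores receding ones. For $d=3$, there are instances on which all such
filters have asymptotically no effect. Finally, for convex programs and
arbitrary barrier functions, we find the exact worst-case violation of
A-ICBF-OR from safe initial states of given energy.
\end{abstract}

\section{Introduction}

An optimization flow that drives a physical system must respect the
inequality constraints while it runs. Control barrier functions (CBFs)
achieve this by correcting the velocity through a quadratic program
\cite{Ames2017,Allibhoy2024}. In a network, however, the solution of that
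program may depend on every agent. A common remedy is to let the multipliers
of the program evolve on a fast time scale, so that each constraint is
handled using only the agents it involves. The recursive safe monotone flow
of \cite{Allibhoy2025} does this and is practically safe for polyhedral
constraints. Another two-time-scale filter for networks is given in
\cite{DallAnese2026}.

Ren, Liu, Wang, Su and Shi \cite{Ren2026} combine an inequality-only CBF
filter with proportional--integral regulation of the equality residuals.
They call the exact flow ICBF-OR and its version with dynamic multipliers
A-ICBF-OR. Their Proposition~3 bounds the violation of A-ICBF-OR by $M\tau$,
where $\tau$ is the multiplier time constant, and they propose to absorb
this error by tightening the constraints. The bound holds in a
$\tau$-dependent neighborhood of a Karush--Kuhn--Tucker (KKT) triple, and
$M$ exceeds the largest optimal multiplier, which can be proportional to the
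number of agents. Scalability over networks is left there as a direction for
future work. It is therefore natural to ask whether some bound that vanishes
with $\tau$ holds for networks of all sizes when the data of each agent are
bounded.

The closest lower bounds that we know concern other problems. For load
balancing in synchronous rounds, Feuilloley, Hirvonen and Suomela
\cite{Feuilloley2015} prove a quadratic lower bound for match-and-balance
algorithms on paths. They also use two regular trees, joined by an edge and
loaded oppositely, to obtain negative results for their careful and
oblivious algorithms. We borrow this two-sided instance. Their trees grow
exponentially, so they do not fit in a lattice of fixed dimension.
Dimension-dependent limits of local feedback are known for the variance of
linear formations under noise \cite{Bamieh2012,Tegling2019}, where a higher
dimension improves the performance.

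Here we answer the question above for formations on lattice trees, and find
that a higher dimension is harmful. The threshold is the one between
recurrence and transience of the random walk, and we use the
electrical-network methods developed for that problem
\cite{Doyle1984,Lyons2016}. All our formation counterexamples are strongly
convex quadratic programs that satisfy the eight assumptions of
\cite{Ren2026}.

We obtain three groups of results. In the first two, each agent has one
scalar variable, each target is within one unit of the initial position, and
the multipliers start at zero.
\begin{itemize}
\item For $\alpha(s)=s$ and links initially at full length, we determine the
worst violation of A-ICBF-OR on every link of every tree up to a factor of
$38$. Over subtrees of $\Z^d$ with at most $N$ agents, its order is the
smaller of $N\tau$ and, for $d=1$, $d=2$ and $d\geq3$ respectively,
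$\sqrt\tau$, $1/\log(1/\tau)$ and $1$. Even over all safe initial positions,
it vanishes with $\tau$ uniformly in $N$ exactly when $d\leq2$.

\item Consider any positively homogeneous multiplier dynamics with
normalized Lipschitz gain $1/\tau$ that is the same on all constraints and
ignores receding ones. Its worst violation is at least of order $\tau$,
$1/\log(1/\tau)$ and $1$ in the three cases. Thus A-ICBF-OR is order-optimal
in this class for $d\geq2$ and links initially at full length. For $d=3$,
neither a fixed nonlinear barrier function nor a vanishing tightening margin
removes the violation.

\item For every convex program, safe initial state and $\tau>0$, we bound
the violation of A-ICBF-OR in terms of an initial energy and show that the
bound is exact. For linear barrier functions it has order $\sqrt\tau$.
\end{itemize}

Section~\ref{sec:problem} recalls the flow and defines the formation
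problem. Section~\ref{sec:trees} gives the violation of A-ICBF-OR on trees,
Section~\ref{sec:laws} treats other multiplier dynamics, and
Section~\ref{sec:convex} treats general convex programs.
Section~\ref{sec:discussion} compares the bounds,
Section~\ref{sec:examples} evaluates two examples, and
Section~\ref{sec:conclusion} lists open questions. The appendices contain
the proofs.

\medskip
\noindent\textit{Notation:}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual
norms, $[\cdot]_+$ for the positive part, and $\mathbf1$ for the all-ones
vector. Inequalities between vectors hold entry by entry. The letters $c$
and $C$ stand for positive absolute constants that may change between
occurrences. A subtree of $\Z^d$ is a finite tree whose vertices are
distinct lattice sites and whose edges join nearest neighbors.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

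This section fixes the dynamics, the class of instances, and the measure of
violation.

\subsection{The A-ICBF-OR Flow}

Consider minimizing $f(\bx)$ over $\bx\in\R^n$ subject to
$\bh(\bx)=\mathbf0$ and $\bg(\bx)\leq\mathbf0$, with twice continuously
differentiable data. Let $\bH$ and $\bG$ be the Jacobians of $\bh$ and
$\bg$, and let $\Sg:=\{\bx:\bg(\bx)\leq\mathbf0\}$. The A-ICBF-OR flow of
\cite{Ren2026} is
\begin{subequations}
\label{eq:flow}
\begin{align}
\dot\bx&=-\nabla f(\bx)-\bH(\bx)^\top\bigl(\mathbf z+\mathbf K_p\bh(\bx)\bigr)
-\bG(\bx)^\top\bl,\qquad
\dot{\mathbf z}=\mathbf K_i\bh(\bx),
\label{eq:flow_primal}\\
\tau\dot\bl&=\bigl[\bG(\bx)\dot\bx
-\boldsymbol\alpha\bigl(-\bg(\bx)\bigr)\bigr]^+_{\bl},
\qquad \bl(0)\geq\mathbf0 .
\label{eq:flow_dual}
\end{align}
\end{subequations}
The gains $\mathbf K_p,\mathbf K_i$ are symmetric positive definite. Each
barrier function $\alpha_j:\R\to\R$ is locally Lipschitz and strictly
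increasing, with $\alpha_j(0)=0$. The projection $[r]^+_\lambda$ equals $r$
if $\lambda>0$ and $[r]_+$ if $\lambda=0$.

Solutions are absolutely continuous and satisfy the equations almost
everywhere. They exist locally and are unique, because a locally Lipschitz
field is projected on a closed convex set \cite{Nagurney1996}. As observed
in \cite[proof of Proposition~3]{Ren2026}, the quantity
$\nu=\tau\lambda_j-g_j$ obeys $\dot\nu\geq-\alpha_j(\nu)$. Hence every
solution with $\bx(0)\in\Sg$ satisfies
\begin{equation}
\label{eq:basic}
\bg(\bx(t))\leq\tau\bl(t).
\end{equation}

\subsection{Tree Formations}

Let $\mathcal T$ be a tree on $N\geq2$ agents. We call its edges links.
Agent $u$ has a position $p_u\in\R$ and a target $p_u^{\mathrm d}$. The
formation problem is
\begin{equation}
\label{eq:formation}
\min_{\bp\in\R^N}\ \tfrac12\|\bp-\bp^{\mathrm d}\|^2
\quad\operatorname{s.t.}\quad
\tfrac1N\mathbf1^\top\bp=0,\qquad
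|p_u-p_v|\leq2\ \text{ for each link }\{u,v\}.
\end{equation}
With an oriented incidence matrix $\bB$, we write the inequalities as
$\bg(\bp)=\bG\bp-2\cdot\mathbf1\leq\mathbf0$, where $\bG=\col(\bB,-\bB)$.
On a path, this is the platoon example of \cite{Ren2026}, with the
connectivity constraints in affine form and the collision constraints
omitted.

Put $\ba:=\bp^{\mathrm d}-\bp(0)$. A start is \emph{admissible} if
\[
\bp(0)\in\Sg,\qquad \|\ba\|_\infty\leq1,\qquad \bl(0)=\mathbf0 .
\]
For example, the agents may be resting at their previous targets when each
target is moved by at most one unit. An admissible start is \emph{taut} if
$|p_u(0)-p_v(0)|=2$ on every link. The violation of the link $\{u,v\}$ at
time $t$ is $[\,|p_u(t)-p_v(t)|-2\,]_+$.

Since $\bG\mathbf1=\mathbf0$, equation \eqref{eq:flow_primal} gives, for any
multiplier signal,
\begin{equation}
\label{eq:residual}
\dot\bg+\bg=\bg_0+\bG\by,\qquad
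\by:=\ba-\bG^\top\bl,\qquad \bg_0:=\bg(\bp(0)).
\end{equation}
The results on formations therefore hold for all $K_p$, $K_i$ and $z(0)$.
With no filter, that is, with $\bl\equiv\mathbf0$, the residuals are
\begin{equation}
\label{eq:unfiltered}
\bar\bg(t):=\bg_0+(1-\ee^{-t})\bG\ba,
\end{equation}
and the violation is at most $2$.

Deleting a link $e=\{u,v\}$ leaves two components $U_u\ni u$ and
$U_v\ni v$. Our lower bounds use the taut configuration \emph{stretched at
$e$}, defined with the tree distance by
\[
p_w(0)=1+2\dist(w,u)\quad(w\in U_u),\qquad
p_w(0)=-1-2\dist(w,v)\quad(w\in U_v).
\]
The \emph{step instance at $e$} has this configuration, with $a_w=1$ on
$U_u$ and $a_w=-1$ on $U_v$.

\begin{lemma}[Regularity of the instances]
\label{lem:regular}
Problem~\eqref{eq:formation} has a compact feasible set and satisfies
Assumptions~1, 2 and 4--8 of \cite{Ren2026}. It also satisfies their
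Assumption~3, strict complementarity, if $\bp(0)$ is stretched at $e$ and
the entries of $\ba$ are strictly above their mean on $U_u$ and strictly
below it on $U_v$.
\end{lemma}

The last condition holds in every formation instance constructed below.

\section{Worst-Case Violation on Trees}
\label{sec:trees}

Throughout this section $\alpha_j(s)=s$, as in the experiments of
\cite{Ren2026}. We treat a single link first and then maximize over lattice
trees.

\subsection{An Effective-Conductance Formula}

Let $\mathcal V_\tau(e)$ be the supremum of the violation of $e=\{u,v\}$
under \eqref{eq:flow}, over all times and all taut starts. With $\bB_u$ the
incidence matrix of $U_u$, define
\begin{equation}
\label{eq:resistance}
\frac1{R_u}:=\min\bigl\{\|\bB_u\bchi\|^2+\tau\|\bchi\|^2:
\bchi\in\R^{U_u},\ \chi_u=1\bigr\}.
\end{equation}
Equivalently, $R_u=[(\tau\mathbf I+\bB_u^\top\bB_u)^{-1}]_{uu}$. This is the
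resistance from $u$ to the ground when each link of $U_u$ is a unit resistor
and each agent is grounded through a conductance $\tau$. Define $R_v$ in the
same way. The two sides and the link in series have conductance
\[
\mathsf C_\tau(e):=\frac1{1+R_u+R_v}.
\]

\begin{theorem}[Violation and conductance]
\label{thm:tree}
For every tree, every link $e$ and every $\tau>0$,
\[
\mathsf C_\tau(e)\leq\mathcal V_\tau(e)\leq38\,\mathsf C_\tau(e).
\]
The lower bound already holds for the step instance at $e$.
\end{theorem}

The upper bound is uniform in time and in the switching pattern of the
projections. It needs no bound on the degrees.

\subsection{The Dimension Threshold}

For $0<\tau\leq1/2$, set
\[
\rho_1(\tau):=\sqrt\tau,\qquad
\rho_2(\tau):=\frac1{\log(1/\tau)},\qquad
\rho_d(\tau):=1\quad(d\geq3).
\]
Here $d$ is the dimension of the lattice that carries the links. The
position of each agent remains scalar.

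\begin{theorem}[Lattice formations]
\label{thm:lattice}
Let $\alpha_j(s)=s$, $0<\tau\leq1/2$ and $N\geq2$.
\begin{enumerate}
\item[(i)] The maximum $\mathcal V_d(N,\tau)$ of $\mathcal V_\tau(e)$, over
the links of all subtrees of $\Z^d$ with at most $N$ agents, satisfies
\[
c\min\{N\tau,\rho_d(\tau)\}\leq\mathcal V_d(N,\tau)
\leq C\min\{N\tau,\rho_d(\tau)\}.
\]
\item[(ii)] From every admissible start, taut or not, the violation never
exceeds $C\sqrt\tau$ on a subtree of $\Z$, and never exceeds
$C/\sqrt{\log(1/\tau)}$ on a subtree of $\Z^2$.
\end{enumerate}
Consequently, the worst violation over all subtrees of $\Z^d$ and all
admissible starts tends to zero with $\tau$ if and only if $d\leq2$.
\end{theorem}

\begin{remark}
The term $N\tau$ agrees with the local bound $M\tau$ of \cite{Ren2026},
since a symmetric step instance has optimal multiplier $N/2$ on $e$.
Theorem~\ref{thm:lattice} identifies where the growth in $N$ stops. To meet
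a small tolerance $\varepsilon$ from taut starts for all $N$, a platoon
needs $1/\tau=\Theta(\varepsilon^{-2})$, and a planar network needs
$1/\tau=\exp(\Theta(1/\varepsilon))$. In three dimensions no $\tau$
suffices, and $N$ agents need $1/\tau=\Theta(N/\varepsilon)$.
\end{remark}

\section{Lower Bounds for Other Multiplier Dynamics}
\label{sec:laws}

We now keep \eqref{eq:flow_primal} and ask whether a different multiplier
update can do better.

\subsection{Homogeneous Link Laws}

A \emph{link law} replaces \eqref{eq:flow_dual} by one copy, for each
constraint $j$, of a system
\begin{equation}
\label{eq:law}
\dot\bz_j=\Pi_{\mathcal K}\bigl(\bz_j,\mathbf F(\bz_j,g_j,\dot g_j)\bigr),
\qquad \bz_j(0)=\mathbf0,\qquad \lambda_j=P(\bz_j,g_j).
\end{equation}
Here $\mathcal K$ is a closed convex cone of any finite dimension, and
$\Pi_{\mathcal K}(\bz,\cdot)$ projects onto its tangent cone at $\bz$.

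\begin{assumption}[Homogeneity and gain]
\label{ass:gain}
The maps $\mathbf F$ and $P$ are positively homogeneous of degree one. For
some $\Lambda\geq2$, both are $\Lambda$-Lipschitz in $\bz_j$ and in $g_j$,
and $\mathbf F$ is $1$-Lipschitz in $\dot g_j$.
\end{assumption}

\begin{assumption}[No reaction to receding constraints]
\label{ass:idle}
If \eqref{eq:law} is driven by a smooth signal with $g_j(0)<0$ and
$\dot g_j\leq0$, then $\lambda_j\equiv0$.
\end{assumption}

The unit constant in Assumption~\ref{ass:gain} is a normalization, obtained
by rescaling $\bz_j$. A-ICBF-OR with $\alpha_j(s)=\gamma s$ is such a law,
with $\zeta_j=\tau\lambda_j$ and $\Lambda=\max\{2,\gamma,1/\tau\}$. So are
the projected primal--dual flow \cite{Feijer2010} with dual gain $\Lambda^2$
and the augmented primal--dual flow \cite{Tang2020}.

\begin{theorem}[Limits of link laws]
\label{thm:laws}
Suppose Assumptions~\ref{ass:gain} and~\ref{ass:idle} hold.
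\begin{enumerate}
\item[(i)] For each $d\in\{1,2,3\}$, there are a subtree of $\Z^d$ with at
most $C\Lambda^d$ agents and a taut start for which some link is violated at
$t=1$ by at least $c\,\rho_d(\Lambda^{-2})$. For $d=3$ the violation is at
least $1/18$.
\item[(ii)] There is a sequence of subtrees of $\Z^3$ with taut starts,
independent of the law, such that $\max_j\bar g_j(t)\geq(1-\ee^{-t})/9$ in
every instance and, for every $T>0$,
\[
\sup_{0\leq t\leq T}\bigl\|\bg(\bp(t))-\bar\bg(t)\bigr\|_\infty
\longrightarrow0
\]
along the sequence.
\end{enumerate}
\end{theorem}

Part~(ii) says that the filtered residuals converge to the unfiltered ones.
The target change $\ba$ is chosen harmonic except at the leaves. By
homogeneity, the multipliers that respond to \eqref{eq:unfiltered} are
proportional to $\bB\ba$, so their forces cancel at every agent that is not
a leaf. In three dimensions, $\ba$ can be bounded and still have a gradient
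of order one on a given link, however distant the leaves are.

\subsection{Nonlinear Barrier Functions and Tightening}

A nonlinear barrier function makes \eqref{eq:flow_dual} inhomogeneous. The
obstruction in three dimensions persists.

\begin{theorem}[Nonlinear barrier functions]
\label{thm:barrier}
For each $\tau\in(0,1]$, there is a step instance on a subtree of $\Z^3$
with at most $C/\tau$ agents that has the following property. If $L\geq1$
and $-\alpha_j(-s)\leq Ls$ for all $j$ and $s\in[0,1]$, then
\eqref{eq:flow} violates some link by at least $c/L$ at time $1/(4L)$.
\end{theorem}

Any fixed barrier function satisfies the hypothesis for some $L$.

\begin{remark}
Tightening $\bg$ to $\bg+\varepsilon\mathbf1$, with $0<\varepsilon<2$,
changes the link length from $2$ to $2-\varepsilon$. The proofs of
Theorems~\ref{thm:laws} and~\ref{thm:barrier} apply to any positive link
length. Hence, from starts that are taut for the tightened constraints, the
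original constraints are violated for $d=3$ by at least $1/18-\varepsilon$
and $c/L-\varepsilon$, respectively. A margin that guarantees safety for all
$N$ cannot tend to zero with $\tau$.
\end{remark}

\section{The Exact Global Bound for Convex Programs}
\label{sec:convex}

Bounds on the data of individual agents thus do not force the violation to
vanish with $\tau$. A bound on the total initial energy does, for every
convex program. For a solution of \eqref{eq:flow}, define
\[
V_0:=\Bigl(\tfrac12\|\dot\bx\|^2+\tfrac12\bh^\top\mathbf K_i\bh
+\bl^\top\boldsymbol\alpha(-\bg)\Bigr)\Big|_{t=0},
\qquad
\Psi_j(s):=-\int_0^s\alpha_j(-r)\dd r .
\]

\begin{theorem}[Exact worst-case violation]
\label{thm:convex}
Suppose that $f$ and all $g_j$ are convex and that $\bh$ is affine. For
every $\tau>0$, each solution of \eqref{eq:flow} with $\bx(0)\in\Sg$ exists
for all $t\geq0$ and satisfies
\begin{equation}
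\label{eq:exact}
\sum_j\Psi_j\bigl([g_j(\bx(t))]_+\bigr)\leq\tau V_0 .
\end{equation}
Conversely, let $\alpha_1$ be any barrier function, and let $\tau,V,s>0$
satisfy $\Psi_1(s)<\tau V$. There is a scalar strongly convex quadratic
program with one affine inequality, and a safe initial state with
$\lambda(0)=0$ and $V_0=V$, for which the violation exceeds $s$.
\end{theorem}

For $\alpha_j(s)=\gamma s$, the bound reads
$\|[\bg]_+\|\leq\sqrt{2\tau V_0/\gamma}$. Over the class of convex programs,
neither its exponent nor its constant can be improved.

\section{Discussion: Relations Among the Bounds}
\label{sec:discussion}

Table~\ref{tab:orders} collects the results that are uniform in the number
of agents. Its first and last rows show that a link law of gain $1/\tau$ can
at best replace $\tau$ by $\tau^2$ in the order of the violation. This
changes nothing for $d\geq2$.

\begin{table}[h]
\centering
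\caption{Worst violation over all subtrees of $\Z^d$, for $0<\tau\leq1/2$.}
\label{tab:orders}
\footnotesize
\begin{tabular}{llccc}
\hline
\textbf{Multiplier dynamics}&\textbf{Starts}&$d=1$&$d=2$&$d\geq3$\\
\hline
A-ICBF-OR, $\alpha(s)=s$&taut&$\Theta(\sqrt\tau)$&
$\Theta(1/\log\frac1\tau)$&$\Theta(1)$\\[2pt]
A-ICBF-OR, $\alpha(s)=s$&admissible&$\Theta(\sqrt\tau)$&
$\Omega(1/\log\frac1\tau)$, $O\bigl((\log\frac1\tau)^{-1/2}\bigr)$&
$\Omega(1)$\\[2pt]
Assumptions~\ref{ass:gain}--\ref{ass:idle}, $\Lambda=1/\tau$&taut&
$\Omega(\tau)$&$\Omega(1/\log\frac1\tau)$&$\Omega(1)$\\[2pt]
\hline
\end{tabular}
\end{table}

The lower bounds do not cover every distributed method. They leave out
multipliers initialized by solving the CBF quadratic program, time constants
tuned link by link, and inhomogeneous laws other than those of
Theorem~\ref{thm:barrier}. In the load-balancing model of
\cite{Feuilloley2015}, a more elaborate local algorithm does escape the
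corresponding negative results.

\section{Examples}
\label{sec:examples}

The resistances in Theorem~\ref{thm:tree} are computed from the leaves
inward by $1/R_w=\tau+\sum_{w'}1/(1+R_{w'})$, where $w'$ ranges over the
children of $w$. The values below come from this recursion.

\subsection{Platoons}

On a long path, the resistances at the middle link tend to the positive root
of $\tau R^2+\tau R=1$. Hence $\mathsf C_\tau(e)\to\sqrt{\tau/(4+\tau)}$ as
$N\to\infty$. At the value $\tau=0.05$ used in \cite{Ren2026}, the
conductance is about $0.065$ for six vehicles and tends to $1/9$.

\subsection{Binary Trees}

Join the roots of two complete binary trees by a link $e$. As the depth
grows, the resistances decrease to the positive solution of
$1/R=\tau+2/(1+R)$, which is less than $1$. For every $\tau>0$, a
sufficiently deep tree therefore has $\mathcal V_\tau(e)>1/3$. The violation
of the same step instance without a filter tends to $2$.

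\section{Conclusion}
\label{sec:conclusion}

For tree formations with taut starts and $\alpha(s)=s$, an effective
conductance determines the violation of A-ICBF-OR up to a constant factor.
On lattice trees, a size-independent guarantee that vanishes with $\tau$
exists in dimensions one and two only. The homogeneous link laws considered
here do not move this threshold. For general convex programs,
\eqref{eq:exact} is the best possible bound in terms of the initial energy.

Two gaps remain in Table~\ref{tab:orders}. We do not know the exact order on
planar trees when some links start with slack, nor whether a link law of
gain $1/\tau$ attains the order $\tau$ on platoons.

\appendix

\section{Proof of Lemma~\ref{lem:regular}}

The feasible set is compact because $\mathcal T$ is connected. The equality
Jacobian is the constant nonzero row $\mathbf1^\top/N$, and the Lagrangian
Hessian is $\mathbf I$. The two residuals of a link sum to $-4$ and their
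gradients are opposite. On $\Sg$ they can therefore be neither both active
nor both binding in the CBF program. The rows of $\bB$ are independent.
These facts give the rank and curvature conditions, Assumptions~1, 2 and
4--6 of \cite{Ren2026}. Assumption~7 there follows from
$\bG\bH^\top=\mathbf0$. The direction $h(\bp)\mathbf1-\bp$ lies in
$\ker\bH$ and decreases each active residual at rate $2$, which gives
Assumption~8.

For a taut start we always orient the links so that
$\bB\bp(0)=2\cdot\mathbf1$. Let $W_j$ be the component of $\mathcal T-j$
that contains the end of $j$ with the higher initial position. For any
vector $\boldsymbol\mu$ on the links,
\begin{equation}
\label{eq:cut}
\mu_j=\sum_{w\in W_j}(\bB^\top\boldsymbol\mu)_w
=-\sum_{w\notin W_j}(\bB^\top\boldsymbol\mu)_w .
\end{equation}
If $\bp(0)$ is stretched at $e$, then either $W_j\subseteq U_u$ or the
complement of $W_j$ lies in $U_v$. Let $\bar a$ be the mean of $\ba$ and
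solve $\bB^\top\boldsymbol\mu=\ba-\bar a\mathbf1$. Then
$\boldsymbol\mu>\mathbf0$ by \eqref{eq:cut}. The centered translate of
$\bp(0)$ is a KKT point with active multipliers $\boldsymbol\mu$, which
proves strict complementarity.

\section{Proof of Theorem~\ref{thm:tree}}

\noindent\emph{Step 1: Reduction to a switched diffusion.}

For a taut start put $\bq:=\bB\bp-2\cdot\mathbf1$, so that
$\bg=\col(\bq,-\bq-4\cdot\mathbf1)$ and $\bq(0)=\mathbf0$. Set the
multipliers of the second block to zero, and in this appendix let $\bl$
denote those of the first block. By \eqref{eq:flow_dual} and
\eqref{eq:residual},
\begin{equation}
\label{eq:diffusion}
\dot\bq+\bq=\bB\by,\qquad
\tau\dot\bl=\bJ:=[\bB\by]^+_{\bl},\qquad
\tau\dot\by=-\bB^\top\bJ,\qquad \by(0)=\ba .
\end{equation}
Each $J_j$ is either $(\bB\by)_j$ or $0$. Thus $\by$ solves a heat equation
with time-dependent link weights in $\{0,1\}$, and the maximum principle
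gives $\|\by\|_\infty\leq1$ and $\|\bJ\|_\infty\leq2$. The second block of
multipliers is driven by $-\bB\by-4\cdot\mathbf1<\mathbf0$, so it does stay
at zero, and its constraints are never violated.

Fix $t$ and write $\langle\varphi\rangle:=\int_0^t\ee^{s-t}\varphi(s)\dd s$.
Since $\bB\by\leq\bJ$, we have $q_e(t)\leq\langle J_e\rangle\leq2$. For
absolutely continuous $W$,
$\langle\dot W\rangle=W(t)-(\ee^{-t}W(0)+\langle W\rangle)$. The term in
parentheses is an average of values of $W$, so
\begin{equation}
\label{eq:osc}
|\langle\dot W\rangle|\leq\sup W-\inf W .
\end{equation}

\medskip
\noindent\emph{Step 2: An energy estimate on one side of the link.}

Let $\bchi$ attain the minimum in \eqref{eq:resistance}. Truncation shows
that $0\leq\chi_w\leq1$. Define $\psi_w:=\chi_w(1-\chi_w)$ on $U_u$ and
$\psi_w:=0$ on $U_v$, so that $\psi$ vanishes at both ends of $e$. In this
step and the next, sums over $j$ run over the links inside $U_u$. For such a
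link $j=(w,w')$, put $\Delta_j:=\chi_w-\chi_{w'}$ and
$\bar\psi_j:=(\psi_w+\psi_{w'})/2$. Then $|\psi_w-\psi_{w'}|\leq|\Delta_j|$
and
\[
\psi_w^2y_w-\psi_{w'}^2y_{w'}
=\tfrac12(\psi_w^2+\psi_{w'}^2)(y_w-y_{w'})
+(y_w+y_{w'})\,\bar\psi_j(\psi_w-\psi_{w'}).
\]
Since $J_j(y_w-y_{w'})=J_j^2$, the function
$W:=\frac\tau2\sum_w\psi_w^2y_w^2$ satisfies the Caccioppoli-type inequality
\[
\dot W\leq-\sum_j\bar\psi_j^2J_j^2+2\sum_j\bar\psi_j|J_j\Delta_j|
\leq-\frac12\sum_j\bar\psi_j^2J_j^2+2\sum_j\Delta_j^2 .
\]
Moreover, $0\leq W\leq\frac\tau2\|\bchi\|^2$. By \eqref{eq:osc},
\begin{equation}
\label{eq:cacc}
\Bigl\langle\sum_j\bar\psi_j^2J_j^2\Bigr\rangle
\leq\tau\|\bchi\|^2+4\sum_j\Delta_j^2\leq\frac4{R_u}.
\end{equation}

\medskip
\noindent\emph{Step 3: The upper bound.}

Define $\theta_w:=3\chi_w^2-2\chi_w^3$ on $U_u$ and $\theta_w:=0$ on $U_v$.
Then $\theta_u-\theta_v=1$, and direct expansion gives
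$\theta_w-\theta_{w'}=6\bar\psi_j\Delta_j+\Delta_j^3$ on the links of $U_u$.
Multiplying the third equation of \eqref{eq:diffusion} by
$\boldsymbol\theta^\top$ yields
\[
\pm J_e=\tau\boldsymbol\theta^\top\dot\by
+\sum_jJ_j\bigl(6\bar\psi_j\Delta_j+\Delta_j^3\bigr),
\]
where the sign depends only on the orientation of $e$. Now use
$|\boldsymbol\theta^\top\by|\leq3\|\bchi\|^2$, \eqref{eq:osc},
\eqref{eq:cacc}, the Cauchy--Schwarz inequality and $|J_j\Delta_j|\leq2$:
\[
|\langle J_e\rangle|
\leq6\tau\|\bchi\|^2+6\sqrt{\frac4{R_u}}\sqrt{\frac1{R_u}}
+2\sum_j\Delta_j^2\leq\frac{18}{R_u}.
\]
The same argument applies to $U_v$. Therefore
$q_e(t)(1+R_u+R_v)\leq2+18+18$.

\medskip
\noindent\emph{Step 4: The lower bound.}

Take the step instance at $e$. Let $\by$ solve
$\tau\dot\by=-\bB^\top\bB\by$ with $\by(0)=\ba$, and set
$\bl(t):=\tau^{-1}\int_0^t\bB\by\dd s$. Then $\bB^\top\bl=\ba-\by$, which is
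nonnegative on $U_u$ and nonpositive on $U_v$ because
$\|\by\|_\infty\leq1$. By \eqref{eq:cut}, $\bl(t)\geq\mathbf0$ for all $t$.
In particular $\dot\lambda_j\geq0$ whenever $\lambda_j=0$. The projection
therefore never acts, and this pair is the solution of
\eqref{eq:diffusion}.

Let $\hat\by:=\int_0^\infty\ee^{-t}\by\dd t$ and $I:=\hat y_u-\hat y_v$.
Restricting $(\tau\mathbf I+\bB^\top\bB)\hat\by=\tau\ba$ to $U_u$ gives
\[
(\tau\mathbf I+\bB_u^\top\bB_u)(\mathbf1-\hat\by|_{U_u})=I\,\mathbf e_u ,
\]
where $\mathbf e_u$ is the coordinate vector of $u$. Hence
$1-\hat y_u=IR_u$, and likewise $1+\hat y_v=IR_v$. Adding these gives
$I=2\mathsf C_\tau(e)$. Finally, $\dot q_e+q_e=y_u-y_v$ and $q_e(0)=0$ imply
\[
\sup_{t\geq0}q_e(t)\geq\int_0^\infty\ee^{-t}q_e(t)\dd t
=\frac I2=\mathsf C_\tau(e).
\]

\section{Proof of Theorem~\ref{thm:lattice}}
\label{app:lattice}

\noindent\emph{Step 1: Test functions and the upper bound in (i).}

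For $d\leq2$ and $u\in\Z^d$, there is a function $\chi$ on $\Z^d$ with
$\chi_u=1$, supported in $\|w-u\|_1\leq\tau^{-1/2}$, such that
\begin{equation}
\label{eq:cutoff}
\sum_{\text{lattice edges }\{w,w'\}}(\chi_w-\chi_{w'})^2
+\tau\sum_w\chi_w^2\leq C\rho_d(\tau).
\end{equation}
For $d=1$, take $\chi_w=[1-\sqrt\tau\,|w-u|]_+$. For $d=2$, take
$r=\tau^{-1/4}$ and $\chi_w=[1-\log(1+\|w-u\|_1)/\log(1+r)]_+$. There are
$8i+4$ edges between distances $i$ and $i+1$, and on each of them $\chi$
changes by at most $1/((i+1)\log(1+r))$. Summing over $i<r$ bounds the first
term by $C/\log(1+r)$. The second term is at most $C\tau r^2=C\sqrt\tau$.

Restricting $\chi$ to $U_u$ gives $1/R_u\leq C\rho_d(\tau)$ for $d\leq2$.
For every $d$, the choice $\bchi=\mathbf1$ gives $1/R_u\leq N\tau$. Since
$\mathsf C_\tau(e)\leq\min\{1,1/R_u\}$, the upper bound follows from
Theorem~\ref{thm:tree}.

\medskip
\noindent\emph{Step 2: A family of lattice trees.}

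It suffices to prove the lower bound for $d\leq3$. We use a variant of the
branching trees in the proof of P\'olya's theorem in \cite{Doyle1984}. Set
\[
(b_i,\ell_i):=(1,2^i),\quad(2^i,2^i),\quad(2^i,2^{\lfloor i/2\rfloor})
\qquad\text{for } d=1,2,3,\text{ respectively}.
\]
We build a rooted tree with stages $i=0,\dots,k$. Stage $i$ consists of
$b_i$ paths, each with between $\ell_i$ and $2\ell_i$ links. For $i<k$,
exactly $b_{i+1}/b_i$ paths of the next stage leave the end of each path.
For $d=1$, we simply concatenate segments of lengths $\ell_i$.

For $d=2,3$, call the first coordinate longitudinal and the others
transverse. The starting sites of stage $i$ have a common longitudinal
coordinate. Their transverse coordinates fill $\{0,\dots,2^i-1\}$ if $d=2$,
and $\{0,\dots,2^{\lceil i/2\rceil}-1\}\times
\{0,\dots,2^{\lfloor i/2\rfloor}-1\}$ if $d=3$. Stage $0$ starts at the
origin, which is the root. Select the first transverse coordinate whose
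range is $\{0,\dots,\ell_i-1\}$. From a starting site where it equals $r$,
take $\ell_i-r$ longitudinal steps, then $r$ steps in the selected
coordinate, and then $r$ longitudinal steps. The route ends with selected
coordinate $2r$.

The starting sites of stage $i+1$ are these ends and their neighbors with
selected coordinate $2r+1$. The link to such a neighbor counts as the first
link of the corresponding path of stage $i+1$. Routes in different parallel
planes are disjoint. In a common plane, the route from $r$ lies strictly
below the route from $r'>r$ at every longitudinal coordinate. Each route
meets the first and last hyperplanes of its stage only at its ends. The
result is therefore a subtree of $\Z^d$ with degrees at most three.

Reflect this tree by $w_1\mapsto-1-w_1$, and join the two roots by a link
$e=\{u,v\}$. Call the result $\mathcal T_{d,k}$. Put $m_i:=b_i\ell_i$ and
$S_k:=\sum_{i\leq k}\ell_i/b_i$. Since $m_0=1$ and $m_{i+1}/m_i\in\{2,4\}$,
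the tree has at most $8m_k$ agents. Also $S_k\geq1$ and
\begin{equation}
\label{eq:Sk}
S_k<2\ell_k\quad(d=1),\qquad S_k=k+1\quad(d=2),\qquad S_k<3\quad(d=3).
\end{equation}

Orient the links by the configuration stretched at $e$. Define the flow
$\bphi$ by $\phi_e:=1$ and $\phi_j:=1/b_i$ on the links of stage $i$ in both
halves. Then $\bB^\top\bphi$ vanishes except at the leaves, where it equals
$\pm1/b_k$. Let $\tilde\bphi$ agree with $\bphi$, except that the last
$\ell_k$ links of each path of stage $k$ carry
$\ell_k/m_k,\dots,2/m_k,1/m_k$. Then $\mathbf0\leq\tilde\bphi\leq\bphi$. The
vector $\bB^\top\tilde\bphi$ equals $\pm1/m_k$ at $m_k$ agents in each half
and vanishes elsewhere.

\medskip
\noindent\emph{Step 3: The lower bound in (i).}

Let $\bchi$ attain the minimum in \eqref{eq:resistance} for
$\mathcal T_{d,k}$, and extend it by zero. With $j$ ranging over the links
of $U_u$, we have $\sum_j\tilde\phi_j^2\leq2S_k$ and
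\[
1=(\bB^\top\tilde\bphi)^\top\bchi-\sum_j\tilde\phi_j(\bB\bchi)_j
\leq\Bigl(\frac1{\tau m_k}+2S_k\Bigr)^{1/2}R_u^{-1/2}.
\]
By symmetry, $1/\mathsf C_\tau(e)\leq1+4S_k+2/(\tau m_k)$.

Suppose $N\geq8$. Let $\bar m:=\min\{N/8,\tau^{-1/2}\}$ if $d=1$, and
$\bar m:=\min\{N/8,1/\tau\}$ otherwise. Take the largest $k$ with
$m_k\leq\bar m$. The tree has at most $N$ agents, $m_k\geq\bar m/4$, and
$S_k\leq C/\rho_d(\tau)$ by \eqref{eq:Sk}. Hence
\[
\frac1{\mathsf C_\tau(e)}\leq\frac C{\rho_d(\tau)}+\frac C{N\tau}.
\]
For $N<8$, a single link has
$\mathsf C_\tau(e)=\tau/(2+\tau)\geq N\tau/24$. Theorem~\ref{thm:tree} now
gives the lower bound.

\medskip
\noindent\emph{Step 4: Local estimates for admissible starts.}

Let $d\leq2$, and fix an admissible start and a link $e=\{u,v\}$. Primes
denote derivatives in the fast time $\sigma=t/\tau$. With both blocks of
multipliers retained,
\[
\bl'=\bJ:=[\bg_0+\bG\by]^+_{\bl},\qquad \by'=-\bG^\top\bJ .
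\]
For $T\geq2$, give agent $w$ the weight
$\omega_w:=\exp(-\|w-u\|_1/\sqrt T)$. Give the constraint
$p_w-p_{w'}\leq2$ the weight $\omega_w$ as well. Write
$(\cdot,\cdot)_\omega$ and $\|\cdot\|_\omega$ for the weighted inner
products and norms. We have $\sum_w\omega_w\leq CT^{d/2}$. Adjacent weights
have ratio $1+O(T^{-1/2})$ and the degrees are at most four, so for all
$\boldsymbol\eta$ and $\bxi$,
\begin{equation}
\label{eq:commutator}
\bigl|(\boldsymbol\eta,\bG^\top\bxi)_\omega
-(\bG\boldsymbol\eta,\bxi)_\omega\bigr|
\leq CT^{-1/2}\|\boldsymbol\eta\|_\omega\|\bxi\|_\omega .
\end{equation}

Let $E:=\frac12\|\by\|_\omega^2-(\bg_0,\bl)_\omega
\geq\frac12\|\by\|_\omega^2$. Since $J_j(\bg_0+\bG\by)_j=J_j^2$, inequality
\eqref{eq:commutator} gives $E'\leq-\frac12\|\bJ\|_\omega^2+CE/T$. As
$E(0)\leq CT^{d/2}$, Gronwall's inequality yields
\begin{equation}
\label{eq:local1}
\int_0^T\|\bJ\|_\omega^2\dd\sigma\leq CT^{d/2}.
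\end{equation}
Choose $\sigma_0\in(0,T)$ at which $\bl'$ exists, equals $\bJ$, and
satisfies $\|\bJ(\sigma_0)\|_\omega^2\leq CT^{d/2-1}$.

For $\epsilon>0$, let $\bdel(\sigma):=\bl(\sigma+\epsilon)-\bl(\sigma)$. The
projection adds a nonnegative term to $\lambda_j'$, and only when
$\lambda_j=0$. Therefore
$\delta_j\delta_j'\leq-\delta_j(\bG\bG^\top\bdel)_j$ for each $j$, and
\eqref{eq:commutator} gives
\[
\bigl(\|\bdel\|_\omega^2\bigr)'
\leq-\|\bG^\top\bdel\|_\omega^2+\frac CT\|\bdel\|_\omega^2 .
\]
Apply Gronwall's inequality on $[\sigma_0,2T]$, divide by $\epsilon^2$, and
let $\epsilon\to0$ using Fatou's lemma. This gives
\begin{equation}
\label{eq:local2}
\operatorname*{ess\,sup}_{[T,2T]}\|\bJ\|_\omega^2
+\int_T^{2T}\|\bG^\top\bJ\|_\omega^2\dd\sigma\leq CT^{d/2-1}.
\end{equation}

\medskip
\noindent\emph{Step 5: Proof of (ii).}

Let $r^\pm$ and $J^\pm$ be the two entries of $\bg_0+\bG\by$ and of $\bJ$
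that belong to $e$, and put $I:=J^+-J^-$. Since $r^++r^-=-4$, the inequality
$r^+>0$ implies $J^+=r^+$ and $J^-\leq0$. The same holds with the signs
exchanged, so $r^\pm\leq|I|$. By \eqref{eq:residual}, the violation of $e$
at time $t$ is at most
\begin{equation}
\label{eq:window}
\tau\int_0^{t/\tau}\ee^{\tau\sigma-t}|I(\sigma)|\dd\sigma .
\end{equation}

Let $2\leq T_0\leq T$. Take the function of \eqref{eq:cutoff} with $1/T_0$
in place of $\tau$, restrict it to $U_u$, and extend it by zero. Then
$\pm I=\bchi^\top\bG^\top\bJ-\sum_jJ_j(\bG\bchi)_j$, where $j$ ranges over
the constraints inside $U_u$. All weights that occur in nonzero terms are at
least $\ee^{-2}$, so
\[
I^2\leq C\rho_d(1/T_0)
\bigl(\|\bJ\|_\omega^2+T_0\|\bG^\top\bJ\|_\omega^2\bigr).
\]
Put $\eta(T_0):=T_0^{-1/2}$ for $d=1$ and $\eta(T_0):=(\log T_0)^{-1/2}$ for
$d=2$. By \eqref{eq:local2}, $T^{d/2-1}\leq T_0^{d/2-1}$ and the
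Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:local3}
\int_T^{T+T_0}|I|\dd\sigma\leq CT_0\,\eta(T_0).
\end{equation}
With $T_0=1/\tau$, this bounds the integral of $|I|$ over
$[i/\tau,(i+1)/\tau]$ by $C\eta(1/\tau)/\tau$ for every integer $i\geq1$.
The same bound holds for $i=0$. Indeed, \eqref{eq:local1} with $T=2$ handles
$[0,2]$, and \eqref{eq:local3} can be summed over
$T=T_0=2,4,8,\dots$ up to $1/\tau$. Summing these bounds against the
exponential in \eqref{eq:window} gives $C\eta(1/\tau)$, as claimed.

\section{Proof of Theorem~\ref{thm:laws}}

\noindent\emph{Step 1: Harmonic targets.}

Use the tree $\mathcal T_{d,k}$ and the flow $\bphi$ of
Appendix~\ref{app:lattice}, with the configuration stretched at $e$. Put
$\epsilon:=1/(3S_k)$, and define $\ba$ by $\bB\ba=\epsilon\bphi$ and
$a_u=\epsilon/2$. This vector is odd under the reflection and positive on
$U_u$. Summing along a path from the root gives
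$\|\ba\|_\infty\leq\epsilon(\frac12+2S_k)\leq1$, so the start is taut.

Let $(\bz^\circ,\lambda^\circ)$ be the response of \eqref{eq:law} to the
signal $1-\ee^{-t}$. Assumption~\ref{ass:gain} gives
$\|\dot\bz^\circ\|\leq\Lambda(\|\bz^\circ\|+2)$, and hence
$|\lambda^\circ(t)|\leq2\Lambda\ee^{\Lambda t}$. Let $(\bar\bz,\bar\bl)$ be
the response of all the laws to the unfiltered residuals
\eqref{eq:unfiltered}. The first block of $\bar\bg$ is
$(1-\ee^{-t})\epsilon\bphi$, and the second is negative and decreasing.
Homogeneity and Assumption~\ref{ass:idle} give
$\bar\bl=\col(\epsilon\lambda^\circ\bphi,\mathbf0)$. Therefore
\[
\mathbf r:=\bG\bG^\top\bar\bl=\epsilon\lambda^\circ\bG\bB^\top\bphi
\]
is supported on the constraints of the links at the leaves, and
$\|\mathbf r\|_\infty\leq|\lambda^\circ|/b_k$.

\medskip
\noindent\emph{Step 2: Comparison with the closed loop.}

The closed loop is a projected system with a globally Lipschitz field, so
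its solution is global. Let $\delta\bg$, $\delta\bz$ and $\delta\bl$ be the
differences between its signals and the barred ones. They vanish at $t=0$.
By \eqref{eq:residual}, Assumption~\ref{ass:gain} and monotonicity of the
normal cone of $\mathcal K$,
\begin{gather*}
\delta\dot\bg=-\delta\bg-\bG\bG^\top\delta\bl-\mathbf r,\qquad
|\delta\lambda_j|\leq\Lambda\bigl(\|\delta\bz_j\|+|\delta g_j|\bigr),\\
\frac{\mathrm d}{\mathrm dt}\|\delta\bz_j\|
\leq\Lambda\bigl(\|\delta\bz_j\|+|\delta g_j|\bigr)+|\delta\dot g_j| .
\end{gather*}
We use a propagation estimate of the type in \cite{Lieb1972}. Let $D_j$ be
the distance, in the line graph, from the link of constraint $j$ to $e$. For
$\kappa\in\{0,1\}$, put
$\|\bxi\|_{(\kappa)}:=\max_j\ee^{-\kappa D_j}\|\bxi_j\|$. The matrix
$\bG\bG^\top$ couples only equal or adjacent links, and its absolute row
sums are at most $12$. Its induced norm is thus at most $12\ee$. It follows
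that $Z:=\|\delta\bg\|_{(\kappa)}+\|\delta\bz\|_{(\kappa)}$ satisfies
$Z(t)\leq\int_0^t(C\Lambda Z+2\|\mathbf r\|_{(\kappa)})\dd s$. The links at
the leaves have $D_j\geq\ell_k$. By Gronwall's inequality, there is an
absolute constant $C_0$ such that
\begin{equation}
\label{eq:compare}
Z(t)\leq\frac{\ee^{C_0\Lambda T-\kappa\ell_k}}{b_k},
\qquad 0\leq t\leq T,\quad T\geq1 .
\end{equation}

\medskip
\noindent\emph{Step 3: Conclusion.}

For (ii), take $d=3$ and $\kappa=0$, and let $k\to\infty$. Then
$b_k\to\infty$, while $\epsilon\geq1/9$ by \eqref{eq:Sk}.

For (i), take $\kappa=T=1$ and the least $k$ with
$\ell_k\geq\max\{16,2C_0\Lambda\}$. Then $\ell_k\leq C\Lambda$, and the tree
has at most $8m_k\leq16\ell_k^d\leq C\Lambda^d$ agents. Since
$S_k\leq3\ell_k$, inequality \eqref{eq:compare} gives
\[
Z(1)\leq\ee^{-\ell_k/2}\leq\frac1{90\ell_k}\leq\frac\epsilon{10}.
\]
The violation of $e$ at $t=1$ is therefore at least
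$(1-\ee^{-1}-\frac1{10})\epsilon\geq1/(6S_k)$. By \eqref{eq:Sk}, this is at
least $c/\Lambda$, $c/\log\Lambda$ and $1/18$ for $d=1,2,3$, respectively.

\section{Proof of Theorem~\ref{thm:barrier}}

Take the least $k$ with $m_k\geq32/\tau$, and the step instance at $e$ on
$\mathcal T_{3,k}$. It has at most $1024/\tau$ agents. Put $\bz:=\tau\bl$,
and define $\bxi$ by $\dot\bxi=-\bxi-\bG^\top\bl$ and $\bxi(0)=\mathbf0$.
Equation \eqref{eq:residual} gives $\bg=\bar\bg+\bG\bxi$.

Let $r:=(\|\bz\|^2+\tau\|\bxi\|^2)^{1/2}$. As long as $r\leq1$, inequality
\eqref{eq:basic} gives
$-\alpha_j(-g_j)\leq-\alpha_j(-\zeta_j)\leq L\zeta_j$. The only nonzero
entries of $\bG\ba$ are one $2$ and one $-2$. Moreover,
$\bz^\top\bG\dot\bxi=-\tau(\dot\bxi+\bxi)^\top\dot\bxi$. Hence
\[
\frac{\mathrm d}{\mathrm dt}\frac{r^2}2
=\bz^\top\bigl(\dot\bg-\boldsymbol\alpha(-\bg)\bigr)+\tau\bxi^\top\dot\bxi
\leq\ee^{-t}\bz^\top\bG\ba+L\|\bz\|^2\leq2r+Lr^2 .
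\]
Thus $r(t)\leq2(\ee^{Lt}-1)/L\leq3t_0<1$ for $t\leq t_0:=1/(4L)$.

Let $\bq$ be the first block of $\bg$. Since
$\|\bB^\top\tilde\bphi\|^2=2/m_k$,
\[
\tilde\bphi^\top\bq(t_0)
=2(1-\ee^{-t_0})+(\bB^\top\tilde\bphi)^\top\bxi(t_0)
\geq\frac74t_0-3t_0\sqrt{\frac2{\tau m_k}}\geq t_0 .
\]
The part of $\tilde\bphi$ on stages $i>18$ has squared norm at most
$4\sum_{i>18}2^{-\lceil i/2\rceil}=1/64$. By \eqref{eq:basic},
$\|[\bq(t_0)]_+\|\leq3t_0$, so this part contributes at most $3t_0/8$ to the
inner product. The rest of $\tilde\bphi$ is nonnegative, and its entries sum
to at most $1+4\sum_{i\leq18}\ell_i$, an absolute constant. Therefore
$\max_jq_j(t_0)\geq c\,t_0$.

\section{Proof of Theorem~\ref{thm:convex}}

\noindent\emph{Step 1: A storage function for each constraint.}

Fix $j$ and drop the index. Write $\beta:=-g$, $\zeta:=\tau\lambda$ and
$A(s):=\int_0^s\alpha$, and define
\[
\Sigma:=A(\beta)-A\bigl([\beta-\zeta]_+\bigr).
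\]
For linear $\alpha$, this is a regularized gap function in the sense of
\cite{Fukushima1992}. It is continuously differentiable because
$\alpha(0)=0$. If $\beta\geq0$, then $0\leq\Sigma\leq\zeta\alpha(\beta)$. If
$\beta<0$, then $\Sigma=\Psi(g)$. We claim that, almost everywhere,
\begin{equation}
\label{eq:storage}
\dot\Sigma+\dot\zeta\dot\beta\leq0 .
\end{equation}
Put $a_1:=\alpha(\beta)$ and $a_2:=\alpha([\beta-\zeta]_+)$, so that
$\dot\Sigma=a_1\dot\beta-a_2(\dot\beta-\dot\zeta)$. Either $a_2=0$ or
$0<a_2\leq a_1$. If the projection does not act, then
$\dot\zeta=-\dot\beta-a_1$, and
\[
\dot\Sigma+\dot\zeta\dot\beta=-(\dot\beta+a_2)^2-a_2(a_1-a_2)\leq0 .
\]
If it acts, then $\zeta=\dot\zeta=0$. In that case $\beta\geq0$ by
\eqref{eq:basic}, so $a_1=a_2$ and the left side of \eqref{eq:storage} is
zero.

\medskip
\noindent\emph{Step 2: The upper bound.}

Let $\mathbf v$ be the right side of the first equation in
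\eqref{eq:flow_primal}, and let
$\mathbf Q:=\nabla^2f+\sum_j\lambda_j\nabla^2g_j\succeq\mathbf0$. Along the
solution, $\mathbf v$ is locally absolutely continuous and
\[
\dot{\mathbf v}=-(\mathbf Q+\bH^\top\mathbf K_p\bH)\mathbf v
-\bH^\top\mathbf K_i\bh-\bG^\top\dot\bl .
\]
Consider
\[
V_\tau:=\tfrac12\|\mathbf v\|^2+\tfrac12\bh^\top\mathbf K_i\bh
+\frac1\tau\sum_j\Sigma_j .
\]
This extends to $\tau>0$ the Krasovskii-type function used for the exact
flow in \cite[proof of Theorem~2]{Ren2026}. Since
$-\mathbf v^\top\bG^\top\dot\bl=\tau^{-1}\sum_j\dot\zeta_j\dot\beta_j$,
inequality \eqref{eq:storage} gives
$\dot V_\tau\leq-\mathbf v^\top(\mathbf Q+\bH^\top\mathbf K_p\bH)\mathbf v
\leq0$. Step~1 also gives $V_\tau(0)\leq V_0$ and
$\Sigma_j\geq\Psi_j([g_j]_+)$, which proves \eqref{eq:exact}. In addition,
$\dot\bx$ and $\dot{\mathbf z}$ are bounded. By \eqref{eq:flow_dual},
$\dot\bl$ is then bounded on bounded intervals, so the solution is global.

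\medskip
\noindent\emph{Step 3: Exactness.}

For $\epsilon>0$, take $f(x)=\frac12\epsilon^2x^2-\sqrt{2V}\,x$ and
$g(x)=\epsilon x$, with $x(0)=\lambda(0)=0$. Then $V_0=V$. While
$v=\dot x>0$, we have $g\geq0$ and the projection does not act. In the time
$\sigma=\epsilon t$, the flow reads
\[
g'=v,\qquad
v'=-\frac{\Psi_1'(g)}\tau-\epsilon\Bigl(1+\frac1\tau\Bigr)v,\qquad
g(0)=0,\quad v(0)=\sqrt{2V}.
\]
For $\epsilon=0$, this system conserves $v^2/2+\Psi_1(g)/\tau=V$. Since
$\Psi_1(s)<\tau V$, its solution passes $g=s$ in finite time with $v$
bounded away from zero. By continuous dependence on the parameter, the same
is true for all sufficiently small $\epsilon>0$.

\begin{thebibliography}{99}

\bibitem{Allibhoy2024}
A.~Allibhoy and J.~Cort\'es, ``Control-barrier-function-based design of
gradient flows for constrained nonlinear programming,'' \emph{IEEE Trans.
Automat. Control} 69(6), 3499--3514, 2024.

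\bibitem{Allibhoy2025}
A.~Allibhoy and J.~Cort\'es, ``Anytime solvers for variational inequalities:
the (recursive) safe monotone flows,'' \emph{Automatica} 177, 2025.
arXiv:2311.09527.

\bibitem{Ames2017}
A.~D. Ames, X.~Xu, J.~W. Grizzle and P.~Tabuada, ``Control barrier function
based quadratic programs for safety critical systems,'' \emph{IEEE Trans.
Automat. Control} 62(8), 3861--3876, 2017.

\bibitem{Bamieh2012}
B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra and S.~Patterson, ``Coherence in
large-scale networks: dimension-dependent limitations of local feedback,''
\emph{IEEE Trans. Automat. Control} 57(9), 2235--2249, 2012.

\bibitem{DallAnese2026}
E.~Dall'Anese, ``Local safety filters for networked systems via
two-time-scale design,'' arXiv:2603.03632, 2026.

\bibitem{Doyle1984}
P.~G. Doyle and J.~L. Snell, \emph{Random Walks and Electric Networks},
Mathematical Association of America, 1984.

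\bibitem{Feijer2010}
D.~Feijer and F.~Paganini, ``Stability of primal--dual gradient dynamics and
applications to network optimization,'' \emph{Automatica} 46(12),
1974--1981, 2010.

\bibitem{Feuilloley2015}
L.~Feuilloley, J.~Hirvonen and J.~Suomela, ``Locally optimal load
balancing,'' arXiv:1502.04511, 2015.

\bibitem{Fukushima1992}
M.~Fukushima, ``Equivalent differentiable optimization problems and descent
methods for asymmetric variational inequality problems,'' \emph{Math.
Program.} 53, 99--110, 1992.

\bibitem{Lieb1972}
E.~H. Lieb and D.~W. Robinson, ``The finite group velocity of quantum spin
systems,'' \emph{Comm. Math. Phys.} 28, 251--257, 1972.

\bibitem{Lyons2016}
R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}, Cambridge
University Press, 2016.

\bibitem{Nagurney1996}
A.~Nagurney and D.~Zhang, \emph{Projected Dynamical Systems and Variational
Inequalities with Applications}, Springer, 1996.

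\bibitem{Ren2026}
Z.~Ren, B.~Liu, L.~Wang, H.~Su and G.~Shi, ``Safe output-regulation flows
for constrained optimization via control barrier functions,''
arXiv:2611.07436, 2026.

\bibitem{Tang2020}
Y.~Tang, G.~Qu and N.~Li, ``Semi-global exponential stability of augmented
primal--dual gradient dynamics for constrained convex optimization,''
\emph{Systems Control Lett.} 144, 104754, 2020.

\bibitem{Tegling2019}
E.~Tegling, P.~Mitra, H.~Sandberg and B.~Bamieh, ``On fundamental
limitations of dynamic feedback control in regular large-scale networks,''
arXiv:1710.02880.

\end{thebibliography}

\end{document}
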